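# Limits of global stability in feedback networks with arbitrary readouts

Claude

*Autonomous unpublished manuscript*

A random recurrent network can hold a constant output if a linear readout is trained and fed back. When the input and feedback vectors are parallel, standard readouts are known to produce unstable targets and spurious fixed points. Here we ask which of these failures remain when the readout is unrestricted, in large tanh networks with Gaussian connectivity of strength $g$. For $g<1$ and parallel vectors, we prove that no readout makes the target $A$ globally stable if $A$ is at or below an explicit value $A^*$. For $g<1/\sqrt2$, we prove that this is the only obstruction: every target above $A^*$, and every target when the vectors are not parallel, can be made to attract all initial conditions. Finally, for $g<1$ and parallel vectors, we compute the smallest norm of a locally stabilizing readout just below $A^*$. If $A\uparrow A^*$ first and the network size grows afterwards, this norm is proportional to $(1-g^2)^{5/2}(2+g^2)^{-1/2}|A-A^*|^{-3}$.

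## 1. Introduction

In feedback networks, learning acts on one readout vector, whose output is returned to a fixed random reservoir (Jaeger and Haas, 2004; Maass et al., 2007; Sussillo and Abbott, 2009). Making a target state a fixed point imposes a single linear constraint on this vector. It is much less clear whether the remaining freedom suffices to make that state attractive.

Mastrogiuseppe and Ostojic (2019) studied this question for a constant input and a constant target. Their mean-field theory describes readouts that are linear combinations of the input directions, independent of the random bulk. For parallel input and feedback vectors, it predicts a window of unstable targets next to a critical value $A^*$, and bistability for large targets of either sign. Networks trained by least squares or FORCE largely follow these predictions, although a strong bulk helps FORCE inside the window. Their analysis leaves open whether the failures belong to these readouts or to the architecture. They also ask why a strong bulk helps.

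In this work, we consider all readouts, whatever their norm or their correlations with the bulk. We first show that, for parallel vectors and $g<1$, spurious fixed points are unavoidable below $A^*$. For $g<1/\sqrt2$, we then construct a globally stable solution whenever the target exceeds $A^*$ or the vectors are not parallel. In this range of $g$, bistability at large positive targets can thus be removed, whereas spurious fixed points at large negative targets cannot. Global stability here means convergence of the finite network from every initial condition.

In a second step, we return to the instability window. For $g<1$, we determine the asymptotically smallest readout that stabilizes a target just below $A^*$. Its norm gives an algorithm-independent measure of the benefit of the random bulk.

## 2. The setup

We use the model of Mastrogiuseppe and Ostojic (2019):

$$\dot x=-x+J\phi(x)+mz+I,\qquad z=\sum_{i=1}^N n_i\phi(x_i).\tag{1}$$

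Here $\phi=\tanh$ and $J=g\chi$, where $\chi$ has independent $\mathcal N(0,1/N)$ entries. The pairs $(m_i,I_i)$ are independent centered Gaussians, independent of $\chi$. They have variances $\sigma_m^2,\sigma_I^2>0$ and covariance $\rho^2\sigma_m\sigma_I$, with $0\le\rho\le1$.

We rescale the output so that $\sigma_m=1$. Then

$$I=bm+\eta e,\qquad b=\rho^2\sigma_I,\qquad \eta=\sigma_I\sqrt{1-\rho^4},$$

where $e$ is an independent standard Gaussian vector. The parallel geometry is $\rho=1$, that is, $\eta=0$. We set

$$A^*=-b,\qquad u=A-A^*.$$

For $\rho=1$, this is the critical target $A^*=-\sigma_I/\sigma_m$ in the original units. A fixed point with output $A$ must solve the open-loop equation

$$x=J\phi(x)+um+\eta e.\tag{2}$$

We call a readout a *local solution* if Eq. 1 has a fixed point $x^*$ with output $A$ at which all eigenvalues of the Jacobian have negative real part. It is a *global solution* if $x^*$ also attracts every initial condition.

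We write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$, with norm $\|x\|$, and $\|x\|_4^4=N^{-1}\sum_i x_i^4$. For a set $S$ of units, $\mathrm{avg}_S$ is the average over $S$ and $\|x\|_S^2=\mathrm{avg}_S\,x_i^2$. Matrices carry the operator norm, and products of vectors are entrywise.

With $\bar n=Nn$, the output is $z=\langle\bar n,\phi(x)\rangle$. We call $\|\bar n\|$ the *size* of the readout. "With high probability" (w.h.p.) refers to $N\to\infty$ with the other parameters fixed.

Every trajectory of Eq. 1 can be written as $x=vm+\eta e+y$, where $v(0)$ is arbitrary and

$$\dot v=-v+b+z,\tag{3}$$

$$\dot y=-y+J\phi(vm+\eta e+y).\tag{4}$$

The scalar $v$ is the filtered drive along $m$, and $y$ is the filtered recurrent input. Our construction needs a uniform form of the echo state property.

**Property (F).** There are constants $L\ge1$ and $\lambda>0$, independent of $N$, such that w.h.p. $\|J\|\le L$ and, for every continuous $v(t)$, any two solutions of Eq. 4 satisfy

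$$\|y(t)-\tilde y(t)\|\le Le^{-\lambda t}\|y(0)-\tilde y(0)\|.$$

The following facts about the reservoir are established in Appendix A.

**Lemma 1.** *(i) If $g<1/\sqrt2$, property (F) holds. (ii) If $g<1$, then w.h.p. $x=0$ is the only solution of $x=J\phi(x)$.*

## 3. General obstructions

### 3.1 Parallel geometry

Without an external input, the oddness of $\phi$ pairs each fixed point with its mirror image. The input breaks this symmetry, but an obstruction survives on one side of $A^*$.

**Theorem 1.** *Let $I=bm$ with $b>0$, and let $A\le A^*$. Let $N$, $J$ and $m$ be arbitrary. Suppose that $x=J\phi(x)+u_0m$ has exactly one solution, either for $u_0=0$ or for $u_0=u$.*

*(a) If $A=A^*$, no readout has a fixed point with output $A$.*

*(b) If $A<A^*$, every readout that has a fixed point with output $A$ has another fixed point, with output $z>A^*$.*

*In particular, for $\rho=1$ and $g<1$, w.h.p. no target $A\le A^*$ has a global solution.*

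*Proof.* If $A=A^*$, then $u=0$, so Eq. 2 forces $x=0$ and $z=0\ne A$.

Let $A<A^*$, and let $x^*$ be a fixed point with output $A$. The map

$$x\mapsto J\phi(x)+m\max\{-u_0,\ b+z(x)\}$$

is continuous and bounded, so it has a fixed point $x$ by Brouwer's theorem. Suppose that $b+z(x)\le-u_0$. Since $\phi$ is odd, $-x$ is then the unique solution in the hypothesis.

- If $u_0=0$, then $x=0$, so $b+z(x)=b>0$.
- If $u_0=u$, then $x=-x^*$, so $b+z(x)=b-A=2b-u>-u$.

Both cases contradict the supposition. Hence $b+z(x)>-u_0\ge0$, and $x$ is a fixed point of Eq. 1 with $z>A^*$. The last assertion follows from Lemma 1(ii). ∎

The case $u_0=u$ is not limited to $g<1$. It applies whenever the network clamped at the target has a unique fixed point, which is the usual premise of least-squares training.

Some hypothesis on $J$ is necessary. For $N=1$, $m=b=1$, $J=2$ and $n=-2$, Eq. 1 reads $\dot x=1-x$, and the limiting output is $-2\tanh1<A^*$.

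### 3.2 Nearly parallel geometry

For $\rho<1$, Mastrogiuseppe and Ostojic (2019) propose a readout along the non-shared part of the input. Its size grows as $(1-\rho)^{-1/2}$ when $\rho\to1$. Below $A^*$, no global solution can grow more slowly.

**Proposition 1.** *Let $g<1/\sqrt2$, $0<\rho<1$ and $A<A^*$. W.h.p., every global solution satisfies*

$$\|\bar n\|\ge\big(1-\sqrt2\,g-o(1)\big)\frac{\rho^2}{\sqrt{1-\rho^4}}.$$

*Proof.* Take a fixed point $x$ of the map $x\mapsto J\phi(x)+\eta e+m\max\{-u,b+z(x)\}$. If $b+z(x)>-u$, then $x$ is a spurious fixed point of Eq. 1, which is excluded. So $x'=-x$ solves Eq. 2 with $-\eta$ in place of $\eta$, and $z(x')\ge A+2b$.

Let $\kappa$ be the numerical radius of $J$, which tends to $\sqrt2\,g$ (Appendix A). Set $r=\phi(x')-\phi(x^*)$. Since $0\le\phi'\le1$,

$$\|r\|^2\le\langle r,x'-x^*\rangle\le\kappa\|r\|^2+2\eta\|e\|\|r\|.$$

Therefore $2b\le\langle\bar n,r\rangle\le2\eta\|e\|\|\bar n\|/(1-\kappa)$. The claim follows because $\|e\|\to1$. ∎

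## 4. Globally stable solutions

We now show that Theorem 1 is sharp.

**Theorem 2.** *Let $g<1/\sqrt2$, or more generally assume (F). Fix a target $A$.*

*(a) If $\rho<1$, or if $\rho=1$ and $A>A^*$, then w.h.p. a global solution exists. All trajectories converge to the target at an exponential rate independent of $N$.*

*(b) If $\rho=1$ and $A<A^*$, then w.h.p. a local solution exists.*

*In both cases $\max_i|n_i|\le C/N$, with $C$ independent of $N$.*

The readout will average over a population that receives almost no recurrent input. Such a population behaves like one isolated unit, for which the task is elementary. The difficulty is that the same population must stay quiet along all trajectories, including those whose initial condition depends on $J$.

### 4.1 Quiet populations

Perturbations $(\zeta,w)$ of $(v,y)$ obey the linearization of Eq. 4:

$$\dot w=-w+J\big[\phi'(x)(\zeta m+w)\big].\tag{5}$$

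Differentiating (F) with respect to the initial condition shows that the homogeneous part of Eq. 5 has a propagator of norm at most $Le^{-\lambda(t-s)}$. Set $K=8L^2/\lambda$. Since $\|m\|\le2$ w.h.p., variation of constants gives

$$\|w(t)\|\le Le^{-\lambda(t-s)}\|w(s)\|+\frac K4\sup_{[s,t]}|\zeta|.\tag{6}$$

Fix $R>0$. An *admissible history* on $[0,T]$ is a continuous quadruple $(v,y,\zeta,w)$ that solves Eqs. 4 and 5 and satisfies, throughout the interval,

$$|v|\le R,\qquad\|y\|\le2L,\qquad|\zeta|\le1,\qquad\|w\|\le K.$$

The functions $v$ and $\zeta$ are otherwise arbitrary, so this notion does not involve the readout.

We explore the bulk one direction at a time, using the conditioning technique of Bolthausen (2014). A *probing sequence* is an orthonormal family $q_1,\dots,q_d$, with responses $G_j=\chi q_j$, in which each $q_j$ is a measurable function of $m,e,G_1,\dots,G_{j-1}$. Given these variables, $\chi$ retains its Gaussian law on the orthogonal complement of $q_1,\dots,q_{j-1}$. By induction, $G_1,\dots,G_d$ are independent standard Gaussian vectors, independent of $(m,e)$.

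Write $G\alpha=\sum_j\alpha_jG_j$, and let $|\alpha|$ be the Euclidean norm. For fixed $d$, apply the law of large numbers to the mixed moments of orders two and four. W.h.p.,

$$\|m\|_4\le2,\qquad\tfrac12|\alpha|\le\|G\alpha\|\le\|G\alpha\|_4\le2|\alpha|\quad\text{for all }\alpha\in\mathbb R^d.\tag{7}$$

A bounded number of probes captures all admissible histories, as we prove in Appendix B.

**Lemma 2.** *Assume (F), and fix $R,\varepsilon>0$. Any probing sequence of fixed length can be extended to a length $d$ for which the following holds w.h.p. For every admissible history on $[0,T]$, both $y(T)$ and $w(T)$ lie within $\varepsilon$ of $\mathrm{span}(G_1,\dots,G_d)$. Here $d$ and $T$ do not depend on $N$.*

The conclusion also holds on any longer interval, by restriction to its final part.

**Lemma 3.** *Assume (F). There is $C_0=C_0(L,\lambda)$ with the following property. For all $R>0$, $m_0\in\mathbb R$ and $\delta\in(0,1)$, there are $f,T>0$, independent of $N$, such that w.h.p. some set $S$ of at least $fN$ units satisfies:*

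1. *$|m_i-m_0|\le\delta$ and $|e_i-1|\le\delta$ for all $i\in S$;*
2. *$\|y(T)\|_S\le C_0\delta$ and $\|w(T)\|_S\le C_0\delta$ for every admissible history on $[0,T]$.*

*Proof.* Apply Lemma 2 with $\varepsilon=\delta$, obtaining $d$ probes. Let $S$ consist of the units that satisfy condition 1 and $\sum_{j\le d}(G_j)_i^2\le\delta^2$. Units belong to $S$ independently, with a probability $2f>0$ that does not depend on $N$. Hence $|S|\ge fN$ w.h.p., and then $\|\cdot\|_S\le f^{-1/2}\|\cdot\|$.

The approximation error could still be concentrated on $S$. To exclude this, apply Lemma 2 again with $\varepsilon=\delta\sqrt f$, extending the sequence to length $d'$. Let $T$ be the larger of the two times. The new responses are independent of $S$. The definition of $S$ and the law of large numbers on $S$ therefore give, w.h.p.,

$$\|G\alpha\|_S\le\delta|\alpha|\quad(\alpha\in\mathbb R^d),\qquad\|G\alpha\|_S\le3|\alpha|\quad(\alpha\in\mathbb R^{d'}).$$

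Let $h$ be $y(T)$ or $w(T)$. Choose $\alpha\in\mathbb R^d\subset\mathbb R^{d'}$ and $\alpha'\in\mathbb R^{d'}$ with $\|h-G\alpha\|\le\delta$ and $\|h-G\alpha'\|\le\delta\sqrt f$. By Eq. 7, $|\alpha|\le2(\|h\|+1)$ and $|\alpha'-\alpha|\le4\delta$. Thus

$$\|h\|_S\le\|G\alpha\|_S+\|G(\alpha'-\alpha)\|_S+\|h-G\alpha'\|_S\le(2\|h\|+15)\delta.$$

Since $\|h\|\le\max(2L,K)$, this proves the lemma. ∎

### 4.2 Closing the loop

*Proof of Theorem 2(a).* An isolated unit with $m_i=m_0>0$ and $e_i=1$ produces the target through the weight

$$k_0=\frac{A}{\phi(m_0u+\eta)}.$$

Let $m_0\to0$. If $\eta>0$, then $k_0m_0\to0$. If $\eta=0$ and $u>0$, then $k_0m_0\to A/u=1-b/u<1$. In either case we can fix $m_0>0$ and $\theta\in(0,\frac12)$ with $m_0u+\eta>0$ and $k_0m_0\le1-2\theta$.

Apply Lemma 3 with $R=b+|k_0|+2$ and a small $\delta$. Let $x^*$ solve Eq. 2, as Brouwer's theorem allows, and put $y^*=J\phi(x^*)$. The constant history $(u,y^*,0,0)$ is admissible, so $\|y^*\|_S\le C_0\delta$. Hence $x^*$ is within $O(\delta)$ of the constant $m_0u+\eta$ in the norm $\|\cdot\|_S$.

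Define

$$n_i=\frac{k}{|S|}\,\mathbf 1_{\{i\in S\}},\qquad k=\frac{A}{\mathrm{avg}_S\,\phi(x_i^*)}=k_0+O(\delta).$$

Then $x^*$ is a fixed point with output exactly $A$. We choose $\delta<m_0$, independently of $N$, so small that $|k|\le|k_0|+1$, that $|k|C_0\delta\le\theta/4$, and that

$$\gamma(x):=k\,\mathrm{avg}_S[\phi'(x_i)m_i]\le\max(k,0)(m_0+\delta)\le1-\theta\quad\text{for all }x.\tag{8}$$

In particular, $|n_i|\le(|k_0|+1)/(fN)$.

Since $|z|\le|k|$ and $\|J\phi(x)\|\le L$, every solution of Eqs. 3 and 4 enters the convex set $\Omega=\{|v|\le R,\ \|y\|\le2L\}$ and stays there. Along a trajectory in $\Omega$, perturbations obey Eq. 5 and

$$\dot\zeta=-(1-\gamma(x))\zeta+k\,\mathrm{avg}_S[\phi'(x_i)w_i].\tag{9}$$

Let $Z=\max(|\zeta|,\|w\|/K)$. Enlarge $T$ so that $e^{-\theta T}\le\frac14$ and $Le^{-\lambda T}\le\frac14$. Fix $t\ge2T$, and let $\bar Z$ be the supremum of $Z$ on $[t-2T,t]$.

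If $\bar Z>0$, dividing $(\zeta,w)$ by $\bar Z$ gives an admissible history. Lemma 3 therefore yields $\|w(s)\|_S\le C_0\delta\bar Z$ for $s\in[t-T,t]$. Integrating Eq. 9 over this interval, and using Eqs. 8 and 6, we obtain

$$|\zeta(t)|\le\Big(\frac14+\frac{|k|C_0\delta}{\theta}\Big)\bar Z\le\frac{\bar Z}2,\qquad\frac{\|w(t)\|}K\le\Big(\frac14+\frac14\Big)\bar Z.$$

So the supremum of $Z$ is at least halved from each interval $[2jT,2(j+1)T]$ to the next. On the first interval, Gronwall's inequality bounds it by a constant times $Z(0)$. Perturbations thus decay at rate at least $(\log2)/(2T)$, uniformly over all trajectories in $\Omega$.

As in contraction analysis (Lohmiller and Slotine, 1998), we integrate this bound along the segment from $(u,y^*)$ to any other point of $\Omega$. This gives exponential convergence to the target. Every solution of the linearization of Eq. 1 at $x^*$ has the form $\zeta m+w$, so the target is also linearly stable.

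*Proof of Theorem 2(b).* Now $\eta=0$ and $u<0$. As $m_0\to\infty$,

$$k_0m_0\phi'(m_0u)=\frac{Am_0\phi'(m_0u)}{\phi(m_0u)}\to0.$$

Fix $m_0$ so that this quantity is at most $\frac14$, and build the readout as above with $\theta=\frac12$. For small $\delta$, we have $\gamma(x^*)\le\frac12$, which replaces Eq. 8 at the single point $x^*$. The estimate on $Z$ then applies along the constant trajectory and proves linear stability. ∎

### 4.3 Uncorrelated readouts

Theorem 1 does not say how many initial conditions fail. For readouts of bounded size that are independent of the bulk, a whole neighborhood of rest fails. This includes readouts that depend non-linearly on $m$.

**Proposition 2.** *Assume (F), $\rho=1$ and $A<A^*$. Let $(m,\bar n)$ be independent of $\chi$, with $\|\bar n\|\le B$ for a constant $B$. There is $\varepsilon>0$, independent of $N$, such that w.h.p. no trajectory with $\|x(0)\|\le\varepsilon$ has $z(t)\to A$.*

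*Proof.* Take $v(0)=0$, so that $|v|\le R:=b+B$ at all times. Let $\tilde y$ solve Eq. 4 with the same $v$ and with $\tilde y(0)=0$. Extending $v$ and $\tilde y$ by zero to negative times still gives a solution. For $\varepsilon\le1$, Lemma 2 and Eq. 7 show that each $\tilde y(t)$ is within $\varepsilon$ of some $G\alpha$ with $|\alpha|\le2(L+1)$. By (F), $y(t)$ is within $(L+1)\varepsilon$ of the same vector.

The responses $G_j$ are independent of $\bar n$. For fixed $\alpha$, the variable $\langle\bar n,\phi(G\alpha)\rangle$ therefore has mean zero and variance at most $B^2/N$. It is $2B$-Lipschitz in $\alpha$ by Eq. 7, so it tends to zero in probability uniformly on the ball.

Whenever $v(t)=0$, we have $x=y$, and hence $|z|\le B(L+1)\varepsilon+o(1)<b$ for small $\varepsilon$. Eq. 3 then gives $\dot v>0$, so $v$ never becomes negative. But $z\to A$ would imply $v\to u<0$. ∎

## 5. The cost of local stability

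By Theorem 2(b), the instability window can be reduced to the single point $A^*$ when $g<1/\sqrt2$. We now determine how large a readout must be close to that point, for all $g<1$. Let $\Lambda_N(A)$ be the infimum of $\|\bar n\|$ over all local solutions.

**Theorem 3.** *Let $\rho=1$ and $0\le g<1$. W.h.p., the limit*

$$\Gamma_N=\lim_{A\uparrow A^*}|A-A^*|^3\Lambda_N(A),$$

*taken at fixed $N$, exists. As $N\to\infty$,*

$$\Gamma_N\to\frac{\sqrt3}{2}\,|A^*|\,\frac{(1-g^2)^{5/2}}{\sqrt{2+g^2}}\quad\text{in probability}.$$

*With the same order of limits, every local solution has a second fixed point within distance $(1+o(1))|A-A^*|/\sqrt{1-g^2}$ of the target.*

### 5.1 A lower bound for all readouts

Fix a network that satisfies Lemma 1(ii) and in which $J$ has spectral radius below one. Both conditions hold w.h.p. (Appendix A).

By compactness, all solutions of $x=J\phi(x)+vm$ tend to zero as $v\to0$. By the implicit function theorem, for small $v$ there is thus a unique solution $X(v)$, which is analytic and odd. Expanding $\tanh$ gives

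$$r(v):=\phi(X(v))=va+v^3c+O(v^5),\qquad a=(1-J)^{-1}m,\qquad c=-\tfrac13(1-J)^{-1}a^3.$$

Let $c_\perp$ be the component of $c$ orthogonal to $a$, and put $\omega=1-g^2$. In Appendix C we show that, in probability,

$$\|a\|^2\to\frac1\omega,\qquad\|c_\perp\|^2\to\frac{2+g^2}{3\omega^5},\qquad\sum_{j\ge1}\Big|\langle c_\perp,J^ja\rangle+\frac{jg^{2j}}{\omega^2}\Big|\to0.\tag{10}$$

Let $u<0$ be small. The target is $X(u)$, and the readout must satisfy $\langle\bar n,r(u)\rangle=A$. Put $D=\mathrm{diag}\,\phi'(X(u))$. Following Rivkind and Barak (2017), we introduce the open-loop gain

$$\mathcal L(s)=\langle\bar n,D(s+1-JD)^{-1}m\rangle.$$

The characteristic polynomial of the Jacobian is $\det(s+1-JD)\,(1-\mathcal L(s))$. For small $u$, the matrix $JD$ has spectral radius below one. The target is therefore linearly stable exactly when $\mathcal L(s)\ne1$ throughout $\mathrm{Re}\,s\ge0$. Since $\mathcal L(s)\to0$ as $s\to+\infty$, stability requires $\mathcal L(0)<1$.

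Differentiating the equation for $X$ gives $r'(u)=D(1-JD)^{-1}m$. Decompose this vector as

$$r'(u)=\beta\,\frac{r(u)}u+\tau,\qquad\tau\perp r(u).$$

The expansion of $r$ shows that $\beta=1+O(u^2)$ and $\tau=2u^2c_\perp+O(u^4)$. The necessary condition becomes

$$\mathcal L(0)=\frac{\beta A}u+\langle\bar n,\tau\rangle<1.$$

Since $A/u\sim b/|u|$, the Cauchy–Schwarz inequality gives

$$\|\bar n\|\ge(1+o(1))\frac{b}{2\|c_\perp\|\,|u|^3}.\tag{11}$$

To find the second fixed point, consider $\psi(v)=b+\langle\bar n,r(v)\rangle-v$. We have $\psi(u)=0$, $\psi'(u)=\mathcal L(0)-1<0$ and $\psi(0)=b>0$. So $\psi$ has a zero $v\in(u,0)$. The state $X(v)$ is a fixed point of Eq. 1, at distance at most $(\|a\|+o(1))|u|$ from the target.

### 5.2 A matching readout

Eq. 11 uses only the gain at zero frequency. To attain it, we must also exclude oscillatory instabilities. Take

$$\bar n=A\frac{r(u)}{\|r(u)\|^2}-\frac{\beta A}{u}\frac{\tau}{\|\tau\|^2}.$$

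The first term is the least-squares readout. The second leaves the output unchanged and sets $\mathcal L(0)=0$. As $u\uparrow0$,

$$\bar n=-\mu\,(c_\perp+o(1)),\qquad\mu=\frac{b}{2\|c_\perp\|^2|u|^3}>0,$$

so the size of this readout matches Eq. 11.

The resolvent identity and a Neumann series give, for $\mathrm{Re}\,s\ge0$,

$$\mathcal L(s)=-\mu s\sum_{j\ge1}\frac{h_j}{(s+1)^{j+1}},\qquad h_j=\frac1\mu\big\langle\bar n,D(JD)^j(1-JD)^{-1}m\big\rangle.$$

The term $j=0$ is absent because $\mathcal L(0)=0$. If $g=0$, then $\mathcal L\equiv0$ and the target is stable.

Let $g>0$. As $u\uparrow0$, we have $h_j\to-\langle c_\perp,J^ja\rangle$. This convergence holds in $\ell^1$, since the powers of $JD$ decay geometrically, uniformly for small $u$. Define

$$M(s)=(s+\omega)^2\sum_{j\ge1}\frac{h_j}{(s+1)^{j+1}}.$$

For $\mathrm{Re}\,s\ge0$, we have $\sum_{j\ge1}jg^{2j}(s+1)^{-j-1}=g^2/(s+\omega)^2$ and $|s+\omega|\le|s+1|$. Hence

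$$\Big|M(s)-\frac{g^2}{\omega^2}\Big|\le\sum_{j\ge1}\Big|h_j-\frac{jg^{2j}}{\omega^2}\Big|.$$

By Eq. 10, w.h.p. and for all sufficiently small $u<0$, we thus have $\mathrm{Re}\,M(s)>0$ on the closed right half-plane. If $\mathcal L(s)=1$ there, then $s\ne0$ and

$$\mu M(s)=-\Big(s+2\omega+\frac{\omega^2}s\Big).$$

The left side has positive real part and the right side has negative real part, a contradiction. The target is therefore stable, and $\Gamma_N=b/(2\|c_\perp\|)$. Eq. 10 completes the proof of Theorem 3. ∎

### 5.3 The role of the random bulk

The least-squares readout has size of order $|u|^{-1}$, far below the required $|u|^{-3}$. More generally, in a fixed network, any training rule confined to sizes at most $B$ must fail on an interval of targets below $A^*$. For large $B$, this interval has length at least $(1+o(1))(\Gamma_N/B)^{1/3}$.

The bulk lowers this cost by amplifying $c_\perp$, which measures how the curve of open-loop activities bends. This bending lets a readout have a large value at the target together with a small slope. Compared with $g=0$, the required size falls by a factor of about 3.3 at $g=0.6$, and about 75 at $g=0.9$.

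## 6. Conclusions

For $g<1/\sqrt2$, we have determined exactly which instances of the fixed point task can be solved in large networks. A local solution exists unless $\rho=1$ and $A=A^*$. A global solution exists unless $\rho=1$ and $A\le A^*$. The critical value that Mastrogiuseppe and Ostojic (2019) found as a divergence of their mean-field readout is thus a boundary for all readouts.

The closest earlier analyses treat specific families of readouts. Rivkind and Barak (2017) computed the local stability of least-squares solutions, and suggested that adaptive algorithms could improve it by using further directions. Theorem 3 gives the limit of such improvements near $A^*$. Schuessler et al. (2020) extended mean-field theory to Gaussian readouts correlated with the bulk. They described the curve $X(v)$ and the overlaps with the vectors $J^jm$, both of which we use. They also observed that a stronger bulk reduces the norm needed to place a spectral outlier.

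Other work concerns related tasks. For periodic targets, Susman et al. (2021) analyzed linearized networks, and Qian and Fiete (2024) derived a mean-field stability boundary for chaotic reservoirs. Herteux and Räth (2020) traced mirror attractors to the oddness of the activation function. Theorem 1 uses oddness too, but in a network whose symmetry is broken by the input. The use of populations to shape low-rank dynamics appears in Beiran et al. (2021), where the populations are designed. Here the population has to be found inside a given random network.

Our results have four limitations:

- For $1/\sqrt2\le g<1$, Theorem 2 is conditional on (F), which we have not proved in that range.
- The fraction $f$ in Lemma 3 is extremely small. Theorem 2 is an existence result and does not provide a practical training rule.
- Theorem 3 takes $A\uparrow A^*$ before $N\to\infty$. It does not cover the simulations at $g=1.1$ of Mastrogiuseppe and Ostojic (2019).
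- The spurious fixed point of Theorem 1 is not shown to be attracting. We leave open whether a correlated readout can attract almost every initial condition below $A^*$. Under (F), Proposition 2 excludes this for uncorrelated readouts of bounded size.

## Appendix A

Here we prove Lemma 1. We use three standard facts about Gaussian matrices, with limits in probability, and one recent result.

- **(R1)** For fixed $j$, $\|\chi^j\|\le j+1+o(1)$ (Bai and Yin, 1986). By submultiplicativity, for $g<g'<1$ there is a constant $C$ such that w.h.p. $\|J^j\|\le C(g')^j$ for all $j$.
- **(R2)** For fixed $i,j\ge0$, $N^{-1}\mathrm{tr}[(\chi^i)^T\chi^j]\to\delta_{ij}$, by Wick's formula.
- **(R3)** A Hermitian Wigner matrix with centered Gaussian entries, of variance $\sigma^2/N$ above the diagonal and $O(1/N)$ on it, has norm tending to $2\sigma$ (Bai and Silverstein, 2010, Chapter 5).
- **(R4)** For $g<1$ and $\delta>0$, the expected number of solutions of $x=J\phi(x)$ with $\|\phi(x)\|^2\ge\delta$ is exponentially small in $N$ (Touboul, 2027, Corollary 2).

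*Part (i).* The argument is the circle criterion (Zames, 1966). The numerical radius of $J$ is

$$\kappa=\max_\vartheta\big\|\tfrac12(e^{i\vartheta}J+e^{-i\vartheta}J^T)\big\|.$$

Each of these matrices satisfies (R3) with $\sigma^2=g^2/2$, and its norm is $\|J\|$-Lipschitz in $\vartheta$. Hence $\kappa\to\sqrt2\,g$. Fix $\kappa_0$ and $\nu$ with $\sqrt2\,g<\kappa_0<\nu<1$, and set $\lambda=1-\nu$.

For two solutions of Eq. 4, put $p=e^{\lambda t}(y-\tilde y)$ and $r=e^{\lambda t}(\phi(x)-\phi(\tilde x))$. Then $\|r\|^2\le\langle r,p\rangle$ and

$$p(t)=e^{-\nu t}p(0)+\int_0^te^{-\nu(t-s)}Jr(s)\,ds.$$

Let $E^2=\int_0^T\|r\|^2dt$, and set $r=0$ outside $[0,T]$. The convolution has Fourier multiplier $J/(\nu+i\xi)$, whose numerical radius is w.h.p. at most $\kappa_0/\nu$ for all real $\xi$. Parseval's identity gives

$$E^2\le\frac{\|p(0)\|E}{\sqrt{2\nu}}+\frac{\kappa_0}\nu E^2.$$

So $E\le C\|p(0)\|$, uniformly in $T$. It follows that $\|p(T)\|\le\|p(0)\|+\|J\|E/\sqrt{2\nu}\le L\|p(0)\|$ for a suitable constant $L$, which is (F).

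*Part (ii).* In view of (R4), we need to exclude small non-zero solutions. Let $Q=(1-J)^{-1}J$. By (R1) and (R2), w.h.p. $\|Q\|\le C$ and $|\mathrm{tr}\,Q|\le N/8$.

This event and the law of $Q$ are invariant under orthogonal conjugation. Conditionally on the event, concentration on the sphere gives $|\langle p,Qp\rangle|\le\frac14$ for any fixed unit vector $p$, except with probability $2e^{-cN}$. Take a union bound over supports of size $\lfloor\beta N\rfloor$ and over $\frac14$-nets of their unit spheres. For a small constant $\beta>0$, w.h.p.

$$|\langle p,Qp\rangle|\le\tfrac12\|p\|^2\quad\text{for all }p\text{ with at most }\beta N\text{ non-zero entries}.$$

Now let $x=J\phi(x)$ and $p=x-\phi(x)$, so that $x=-Qp$. Fix $\varepsilon>0$ with $\varepsilon^{-2}>4C^2+C$. Split $p=p'+p''$, where $p'$ contains the coordinates with $|x_i|>\varepsilon$. By (R4) with $\delta=\beta\phi(\varepsilon)^2$, w.h.p. every solution has at most $\beta N$ such coordinates.

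For $x_i\ne0$ we have $0\le p_i/x_i\le\min(1,x_i^2)$. Therefore

$$\|p'\|^2+\varepsilon^{-2}\|p''\|^2\le\langle p,x\rangle=-\langle p,Qp\rangle\le\tfrac12\|p'\|^2+2C\|p'\|\|p''\|+C\|p''\|^2.$$

The right side is at most $\frac34\|p'\|^2+(4C^2+C)\|p''\|^2$. This forces $p=0$, and hence $x=0$. ∎

## Appendix B

Here we prove Lemma 2. Constants $C$ depend only on $g$, $L$ and $\lambda$. We work on the event that (F) holds and that Eq. 7 holds for the final probing sequence.

Since $|\phi'(s)-\phi'(s')|\le\min(1,|s-s'|)$, Hölder's inequality gives

$$\|(\phi'(x)-\phi'(x'))h\|\le\|x-x'\|^{1/2}\|h\|_4.\tag{12}$$

Choose $T$ with $e^{-\lambda T/2}\le\varepsilon$.

*The probes.* Fix a mesh $\beta>0$, and let $V_0$ be the span of the given probes. Suppose that $V_j$ has been probed, so that $J$ is known on $V_j$. Form the finitely many points

$$x^\circ=v^\circ m+\eta e+Jr^\circ.$$

Here $v^\circ$ ranges over a $\beta$-net of $[-R,R]$. The vector $r^\circ$ ranges over a $\beta$-net of the unit ball of $V_j$, fixed in the coordinates given by the probes.

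Extend the sequence by Gram–Schmidt so that its span $V_{j+1}$ contains $\phi(x^\circ)$, $\phi'(x^\circ)m$ and $\phi'(x^\circ)Jq$, for all these points and all $q\in V_j$. If a vector is redundant, probe an arbitrary new direction instead. The dimensions are then deterministic and independent of $N$.

*Zero initial data.* Given an admissible history, let $(\tilde y,\tilde w)$ solve Eqs. 4 and 5 with the same $v,\zeta$ and with zero initial data. Put

$$\tilde x=vm+\eta e+\tilde y,\qquad r=\phi(\tilde x),\qquad p=\phi'(\tilde x)(\zeta m+\tilde w).$$

Write $\hat r(t)=\int_0^te^{s-t}r(s)\,ds$, and define $\hat p$ likewise. Then $\tilde y=J\hat r$ and $\tilde w=J\hat p$. We have $\|r\|,\|\hat r\|\le1$ and, by Eq. 6, $\|p\|,\|\hat p\|\le2+K$.

Let $P_j$ be the orthogonal projection onto $V_j$. By Eq. 7,

$$\|\zeta m+JP_j\hat p\|_4\le C,\tag{13}$$

with a constant that does not depend on $\dim V_j$.

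Let $E_j(t)$ and $F_j(t)$ be the distances of $r(t)$ and $p(t)$ from $V_j$. Approximating $v(t)$ and $P_j\hat r(t)$ by net points, we find a point $x^\circ$ with

$$\|\tilde x(t)-x^\circ\|\le H_j(t):=(2+L)\beta+L\int_0^tE_j.$$

Compare $r(t)$ with $\phi(x^\circ)$, and $p(t)$ with $\phi'(x^\circ)(\zeta m+JP_j\hat p)$. Both comparison vectors lie in $V_{j+1}$. Eqs. 12 and 13 give

$$E_{j+1}(t)\le H_j(t),\qquad F_{j+1}(t)\le L\int_0^tF_j+C\sqrt{H_j(t)}.$$

Since $E_0\le1$ and $F_j\le2+K$, iteration yields, on $[0,T]$,

$$H_j\le(2+L)\beta e^{LT}+\frac{(LT)^{j+1}}{(j+1)!},\qquad F_{2j}\le Ce^{LT}\max_{j\le i<2j}\sup_{[0,T]}\sqrt{H_i}+(2+K)\frac{(LT)^j}{j!}.$$

Choose $\beta$ small and $j$ large, so that $E_{2j},F_{2j}\le\varepsilon$ on $[0,T]$ for all admissible histories. Stop at $V=V_{2j}$, with projection $P$. The weighted integrals $\hat r(t)$ and $\hat p(t)$ are also within $\varepsilon$ of $V$. So $\tilde y(t)$ and $\tilde w(t)$ are within $L\varepsilon$ of $JV$, which lies in the span of the responses.

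*Arbitrary initial data.* By (F), $\|y(t)-\tilde y(t)\|\le2L^2e^{-\lambda t}$. The difference $w-\tilde w$ solves the homogeneous part of Eq. 5 along $x$, with forcing

$$J\big[(\phi'(x)-\phi'(\tilde x))(\zeta m+\tilde w)\big].$$

Split $\tilde w=JP\hat p+J(1-P)\hat p$. By Eqs. 12 and 13, the forcing has norm at most $C(e^{-\lambda t/2}+\varepsilon)$. The propagator bound then gives

$$\|w(T)-\tilde w(T)\|\le C(e^{-\lambda T/2}+\varepsilon)\le2C\varepsilon.$$

Thus $y(T)$ and $w(T)$ are within a constant multiple of $\varepsilon$ of the span of the responses. The constant depends on neither $T$ nor $\dim V$, so rescaling $\varepsilon$ proves the lemma. ∎

## Appendix C

Here we prove Eq. 10. All limits are in probability. By (R1), the series below have geometrically small tails, uniformly in $N$, so limits can be taken term by term.

Concentration of quadratic forms in $m$, together with (R2), gives $\langle J^im,J^jm\rangle\to g^{2j}\delta_{ij}$. Put $W=(1-J)^{-1}$. Then $a=\sum_{j\ge0}J^jm$ and $Wa=\sum_{j\ge0}(j+1)J^jm$, so

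$$\|a\|^2\to\frac1\omega,\qquad\langle Wa,a\rangle\to\frac1{\omega^2}.$$

The law of $(J,m)$ is invariant under $(J,m)\mapsto(OJO^T,Om)$ for orthogonal $O$. The direction of $a$ is therefore uniform, and its empirical moments converge to those of $\mathcal N(0,1/\omega)$. Writing $a^3=\ell a+h$ with $h\perp a$, we obtain $\ell\to3/\omega$ and $\|h\|^2\to6/\omega^3$.

Given $(J,m)$, now draw $O$ uniformly among the orthogonal maps that fix $a$. The pair $(OJO^T,Om)$ has the same law as $(J,m)$, and has the same vectors $a$ and $h$. For this pair, the quantities $\langle Wh,J^jm\rangle$ and $\|Wh\|^2$ become $\langle WO^Th,J^jm\rangle$ and $\|WO^Th\|^2$.

Given $(J,m)$, the vector $O^Th$ is uniform on the sphere of radius $\|h\|$ in $a^\perp$. Concentration on this sphere and (R2) give

$$\langle Wh,J^jm\rangle\to0,\qquad\|Wh\|^2=\|h\|^2\,\frac{\mathrm{tr}\,W^TW}N+o(1)\to\frac6{\omega^4}.$$

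Removing from $c=-\frac\ell3Wa-\frac13Wh$ its component along $a$ leaves

$$c_\perp=-\frac1\omega\sum_{j\ge0}\Big(j-\frac{g^2}\omega\Big)J^jm-\frac13Wh+o(1).$$

We have $\sum_{j\ge0}(j-g^2/\omega)g^{2j}=0$ and $\sum_{j\ge0}(j-g^2/\omega)^2g^{2j}=g^2/\omega^3$. Consequently,

$$\|c_\perp\|^2\to\frac{g^2}{\omega^5}+\frac2{3\omega^4}=\frac{2+g^2}{3\omega^5},\qquad\langle c_\perp,J^ja\rangle\to-\frac1\omega\sum_{i\ge j}\Big(i-\frac{g^2}\omega\Big)g^{2i}=-\frac{jg^{2j}}{\omega^2}.$$

By (R1), w.h.p. $|\langle c_\perp,J^ja\rangle|\le C(g')^j$ for all $j$, so the last convergence holds in $\ell^1$. ∎
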